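# Valleys, saddles and dimension in weighted multicategory support vector machines

Claude

*Autonomous unpublished manuscript*

A multicategory Support Vector Machine (SVM) can be weighted by costs or by utilities. Liu, Wu and He (2010) rejected the cost formulation because it is not convex, and adopted a truncated utility formulation, which is not convex either. We ask how the two kinds of nonconvexity differ, and what the rejected loss can do that convex losses cannot. With three or more classes, every Fisher consistent utility formulation has spurious valleys in its conditional risk. The cost-weighted hinge loss is consistent and has none, even when its $k$ scores are generated by only three functions. For every cost matrix, we find the least number of functions that a consistent, coercive or piecewise linear loss without spurious valleys can use. For smooth losses, we show that requiring all second-order stationary points to give the Bayes rule brings back half of the standard lower bound for convex losses. The factor one half is sharp.

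**Keywords and phrases:** Fisher consistency, Planar emulator, Prediction dimension, Spurious valley, Strict saddle, Weighted learning.

## 1. INTRODUCTION

Large margin classifiers replace the misclassification cost by a surrogate loss. A useful surrogate should target the Bayes rule and be easy to minimize. When the number $k$ of classes is large, it should also involve few unknown functions.

These aims can conflict. The convex SVM based on the generalized functional margin is not Fisher consistent (Liu, 2007). Truncation restores consistency at the expense of convexity, as in ψ-learning (Liu and Shen, 2006) and the robust SVM (RSVM, Wu and Liu (2007)). The SVM of Lee et al. (2004) is convex and consistent, and it uses $k-1$ functions. Ramaswamy and Agarwal (2016) proved a lower bound on the number of functions for any convex consistent loss, which equals $k-1$ under equal costs. See Finocchiaro et al. (2021) for a refinement and Zhang (2026) for a recent application. Nueve et al. (2024) lowered the dimension by restricting the distribution or by solving several problems.

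For unequal costs, Liu, Wu and He (2010) considered two ways of weighting the generalized functional margin. They found that cost weights make the hinge loss nonconvex, so they turned to utility weights and obtained consistency by truncation. Both the rejected loss and the adopted loss are thus nonconvex. To our knowledge, their landscapes have not been compared.

In this paper, we show that the comparison favors costs. No utility formulation is both consistent and free of spurious valleys. The cost-weighted hinge loss is both, and three functions suffice for it. This raises the question of how much of the convex lower bound survives when convexity is relaxed to a condition on the landscape. We give two sharp answers. Without spurious valleys, the least dimension is one, two or three, according to a graph attached to the cost matrix. Without misclassifying second-order stationary points, half of the convex bound survives, and no larger fraction does in general.

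The contrast between piecewise linear and smooth losses has a precedent in the theory of tight immersions. Polyhedral tight surfaces exist in arbitrarily high codimension (Banchoff, 1965), while a count of first and second derivatives bounds the codimension of smooth ones (Kuiper, 1970). For our problem, that count gives a lower bound of order $\sqrt k$ under equal costs. Our bound is linear in $k$.

Section 2 gives the framework. Section 3 compares the two formulations, and Section 4 studies the number of functions. Examples and a discussion follow in Sections 5 and 6. All proofs are in the Appendix.

## 2. WEIGHTED LARGE MARGIN LOSSES

### 2.1 General framework

Let $k\ge2$, and let $C_{yj}$ be the cost of predicting $j$ when the class is $y$, with $C_{yy}=0<C_{yj}$ for $j\ne y$. For a conditional probability vector $p$, put

$$c_j(p)=\sum_y p_yC_{yj},\qquad B(p)=\operatorname{argmin}_j c_j(p).$$

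We call $B(p)$ the Bayes set. The point mass at class $j$ is denoted by $e_j$.

A *surrogate of dimension $d$* consists of continuous functions $L(\cdot,y):\mathbb R^d\to[0,\infty)$ and a rule $\phi:\mathbb R^d\to\{1,\dots,k\}$. Learning with it requires $d$ real functions of the input. Write

$$R_p(z)=\sum_yp_yL(z,y),\qquad R_p^*=\inf_zR_p(z).$$

**Definition 2.1** (Fisher Consistency). A surrogate is *consistent* if $\inf\{R_p(z):\phi(z)\notin B(p)\}>R_p^*$ for every $p$.

**Definition 2.2** (Spurious Valley). A *spurious valley* is a connected component of a set $\{R_p<t\}$ on which the infimum of $R_p$ exceeds $R_p^*$. A surrogate is *valley-free* if no $p$ has a spurious valley.

The first definition is the calibration condition of Tewari and Bartlett (2007). The second is adapted from Venturi et al. (2018), and every convex loss satisfies it. If a model can take arbitrary values at the distinct training inputs, as with the Gaussian kernel, then its unpenalized empirical risk is a weighted sum of conditional risks in separate variables.

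### 2.2 Cost and utility formulations

For $f\in\mathbb R^k$ with $\sum_jf_j=0$, the generalized functional margin of class $j$ is $g_j(f)=f_j-\max_{l\ne j}f_l$. We predict a class with the largest score. Given a continuous non-increasing $\ell\ge0$, the two formulations are

$$L(f,y)=\sum_jC_{yj}\,\ell(-g_j(f)),\tag{1}$$

$$L(f,y)=\sum_jU_{yj}\,\ell(g_j(f)).\tag{2}$$

The utilities satisfy $U_{yy}>U_{yj}\ge0$ for $j\ne y$, and correspond to the costs $C_{yj}=U_{yy}-U_{yj}$.

The loss rejected by Liu, Wu and He (2010, equation (4)) is (1) with the hinge $\ell(t)=[1-t]_+$. Their weighted RSVM is (2) with $\ell(t)=\min([1-t]_+,1-s)$, for which they recommend $s=-1/(k-1)$.

## 3. VALLEYS OF THE WEIGHTED LOSSES

### 3.1 Challenge with the utility formulation

One might hope to remove the valleys of the RSVM through another truncation or another utility matrix. The following theorem rules this out.

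**Theorem 3.1.** *Let $k\ge3$. For every utility matrix and every continuous non-increasing $\ell\ge0$, the loss (2) is inconsistent or has a spurious valley.*

### 3.2 The cost formulation revisited

**Theorem 3.2.** *(a) For every cost matrix, the loss (1) with $\ell(t)=[1-t]_+$ satisfies*

$$c_{\phi(f)}(p)-\min_jc_j(p)\le R_p(f)-R_p^*.\tag{3}$$

*Every $f$ is joined to a global minimizer by a path on which $R_p$ does not increase. In particular, the loss is consistent and valley-free.*

*(b) Let $k\ge3$, let the costs be 0–1, and let $\ell$ be convex and non-increasing with infimum zero. If (1) is consistent and valley-free, then there are $\alpha,\tau>0$ such that $\ell(t)=\alpha[\tau-t]_+$ for all $t\ge-\tau$.*

Thus, among the losses (1) and (2) with convex $\ell$, the rejected one is essentially the only one with both properties for all costs. It is also a difference of convex functions, since $[1+g_j]_+=\max(1+f_j,M_j)-M_j$ with $M_j=\max_{l\ne j}f_l$.

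## 4. THE NUMBER OF DECISION FUNCTIONS

Take the columns of $C$ indexed by $B(p)$, and restrict them to the rows in the support of $p$. Let $r(p)$ be the dimension of their affine hull. In this notation, the feasible subspace bound of Ramaswamy and Agarwal (2016) says that every convex consistent surrogate has

$$d\ge r(p)\quad\text{for all }p.\tag{4}$$

### 4.1 Three functions for the cost formulation

We generate the scores from the moment curve, as in the construction of neighborly polytopes (Gale, 1963):

$$f_j(z)=z_1j+z_2j^2+z_3j^3-j^4,\qquad z\in\mathbb R^3.\tag{5}$$

Centering the scores does not affect the loss.

**Theorem 4.1.** *For every $k$ and every cost matrix, all conclusions of Theorem 3.2(a) hold on $\mathbb R^3$ for the loss $\sum_jC_{yj}[1+g_j(f(z))]_+$.*

### 4.2 The least dimension without valleys

Let $G_C$ be the graph on the classes in which $i$ and $j$ are adjacent if $B(p)=\{i,j\}$ for some $p$ with positive entries.

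An *emulator* of $G_C$ is a graph whose vertices are labeled by classes, subject to two conditions. Every class occurs as a label. The labels of the neighbors of any vertex labeled $i$ are exactly the neighbors of $i$ in $G_C$. This notion is due to Fellows; see Chimani et al. (2013).

Call a surrogate *regular* if it is piecewise linear with finitely many pieces, or if $\sum_yL(z,y)$ is coercive, that is, tends to infinity with $\|z\|$.

**Theorem 4.2.** *The least dimension of a regular, consistent, valley-free surrogate is*

- *one, if $G_C$ is a path;*
- *two, if $G_C$ is not a path but has a finite planar emulator;*
- *three, otherwise.*

### 4.3 Smooth losses and saddle points

A valley-free risk may have flat regions. For smooth problems one usually asks for more, since perturbed gradient methods find approximate second-order stationary points (Ge et al., 2015).

**Definition 4.1** (Second-order Consistency). A $C^2$ surrogate is *second-order consistent* if $\phi(z)\in B(p)$ whenever $\nabla R_p(z)=0$ and $\nabla^2R_p(z)\succeq0$.

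This holds for every consistent $C^2$ loss whose critical points are global minimizers or strict saddles. The definition also permits local minimizers that are not global, provided that they classify correctly.

We assume that the loss is definable in an o-minimal expansion of the real field (van den Dries, 1998). This covers all losses built from finitely many arithmetic operations, maxima, exponentials and logarithms (Wilkie, 1996).

**Theorem 4.3.** *Let a $C^2$ surrogate with definable loss be second-order consistent. Then*

$$d\ge r(p)/2$$

*for every $p$ such that $R_p$ is coercive.*

The next theorem shows that the factor $1/2$ cannot be improved.

**Theorem 4.4.** *Let the classes be the words in $\{1,2,3\}^m$, with the Hamming distance as cost, so that $r(p)=2m$ at the uniform $p$. There is a consistent, coercive, semialgebraic $C^2$ surrogate of dimension $m+1$ all of whose second-order stationary points are global minimizers.*

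## 5. EXAMPLES

**Example 1.** For the weighted RSVM with $s=-1/(k-1)$, the threshold $\theta$ in the proof of Theorem 3.1 is $1/k$. Hence, when the Bayes class is unique, every other class with above-average expected utility has its own spurious valley. Liu, Wu and He (2010) use a utility matrix with first row $(1,a,0)$. For $1/2<a<1$, it has a spurious valley even at $p=e_1$.

**Example 2.** For 0–1 costs, $G_C$ is complete. A finite planar graph has a vertex of degree at most five, so there is no finite planar emulator when $k\ge7$. For $k=6$, the icosahedron is one, with antipodal vertices labeled alike. Deleting labels handles smaller $k$.

The least dimension in Theorem 4.2 is therefore one for $k=2$, two for $3\le k\le6$, and three for $k\ge7$. In the last case, the cost formulation with the scores (5) is optimal.

**Example 3.** For Hamming costs, $B(p)$ is the product of the sets of marginal modes, so $G_C$ joins words that differ in one position. On $\{1,2,3\}^m$ its degree is $2m$. Table 1 collects the resulting dimensions. The convex values are attained by least squares.

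*Table 1. Least dimensions, under the assumptions of Section 4*

| Costs | Convex | Second-order consistent | Valley-free |
|---|---|---|---|
| 0–1, $k\ge7$ | $k-1$ | between $(k-1)/2$ and $k-1$ | 3 |
| Hamming on $\{1,2,3\}^m$, $m\ge3$ | $2m$ | $m$ or $m+1$ | 3 |

**Example 4.** For the Jaccard loss on $m$ labels, Zhang (2026) finds $p$ with $r(p)=2^{m-1}$, so convex surrogates need exponential dimension. By Theorem 4.3, a definable second-order consistent surrogate with each $L(\cdot,y)$ coercive still needs $d\ge2^{m-2}$.

## 6. DISCUSSION

Costs and utilities describe the same decision problem, but their margin losses have different landscapes. Consistency forces spurious valleys on the utility formulation. The cost-weighted hinge loss avoids them with three functions. Smooth losses whose second-order stationary points classify correctly can save at most half of the bound (4).

These results concern conditional risks. They do not guarantee that an algorithm solves a penalized problem over a restricted function class. In particular, the paths in Theorems 3.2 and 4.1 can cross flat regions consisting of non-strict local minimizers. The three functions in (5) may also be harder to estimate than the original scores. Finally, for 0–1 costs we have determined the least second-order consistent dimension only up to a factor of two.

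## APPENDIX

### Proof of Theorem 3.1

Put $u_j=\sum_yp_yU_{yj}$, $S=\sum_ju_j>0$ and $q_j=u_j/S$. If $a$ is a top class of $f$ and $t=g_a(f)\ge0$, then $g_j(f)\le-t$ for $j\ne a$. Hence

$$R_p(f)\ge S\{q_a\ell(t)+(1-q_a)\ell(-t)\},\tag{6}$$

with equality when the other scores coincide.

Let $\mu(q)=\inf_{t\ge0}\{q\ell(t)+(1-q)\ell(-t)\}$ for $0\le q\le1$. This function is concave and non-increasing, and it equals $\ell(0)$ exactly on a closed interval $[0,\theta]$. By concavity, it is strictly decreasing beyond $\theta$. Moreover, $R_p^*=S\mu(\max_jq_j)$.

Suppose that the loss is consistent and valley-free, and let $B(p)=\{a\}$. If $q_a\le\theta$, then $f=0$ is a minimizer. Every class is predicted arbitrarily near $0$, contradicting consistency. Thus $q_a>\theta$.

Suppose that also $q_b>\theta$ for some $b\ne a$. The set $\{R_p<S\ell(0)\}$ then meets $\{g_b>0\}$ but, by (6), not its boundary. One of its components therefore lies in $\{g_b>0\}$, where $R_p\ge S\mu(q_b)>R_p^*$. This would be a spurious valley.

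Consequently, for $p$ outside finitely many hyperplanes, exactly one of the linear functions $\lambda_j(p)=u_j-\theta S$ is positive and the others are negative. Near $e_j$, the positive one is $\lambda_j$. The hyperplane $\lambda_1=0$ thus meets the interior of the simplex.

Cross this hyperplane at a point lying on none of the other hyperplanes. As $\lambda_1$ becomes negative, some $\lambda_j$ must become positive, so $\lambda_j$ is a negative multiple of $\lambda_1$. Then one of $\lambda_1,\lambda_j$ is positive at almost every $p$. This fails near $e_l$ for $l\notin\{1,j\}$. □

### Proof of Theorems 3.2(a) and 4.1

In both cases the scores are affine, $f_j(z)=w_j^Tz+b_j$. For Theorem 3.2(a), we take $f=z\in\mathbb R^k$ and center the paths afterwards. Let $A(z)=\{j:f_j\ge\max_lf_l-1\}$. We use three properties.

(i) The vectors $w_j$, $j\in A(z)$, are affinely independent for every $z$.

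(ii) The $w_j$ are distinct, and no three are collinear.

(iii) For $a\ne b$ there is a point $z_{ab}$ with $f_a=f_b\ge f_j+1$ for all other $j$.

These are clear when $f=z$. For (5), any four of the vectors $(j,j^2,j^3)$ are affinely independent. This gives (ii), and it gives (i) once we show that $|A(z)|\le4$.

The fourth divided difference of $j\mapsto f_j$ at five distinct integers is $-1$. The absolute values of its coefficients sum to at most $\sum_{i=0}^41/\{i!(4-i)!\}=2/3$. If five scores lay in an interval of length one, subtracting its midpoint would bound the divided difference by $1/3$ in absolute value. Hence $|A(z)|\le4$. For (iii), choose $z$ so that $f_j=a^2b^2-(j-a)^2(j-b)^2$.

*Elementary moves.* Put $h_j=[1+f_j-\max_lf_l]_+$. If $a$ is a top class and $A(z)\ne\{a\}$, then

$$R_p=c_a\Big(2-\max_{j\ne a}h_j\Big)+\sum_{j\ne a}c_jh_j.\tag{7}$$

For $j\in A(z)\setminus\{a\}$, we can move $h_j$ monotonically to $0$ or to $1$ while $a$ stays on top, all other $h_l$ stay fixed, and no class leaves $A(z)$. Indeed, (i) gives a direction $v$ with $(w_j-w_a)^Tv=\pm1$ and $(w_l-w_a)^Tv=0$ for the other $l\in A(z)$. Follow it until the target is reached or a new class enters $A(z)$. In the latter case, choose a new direction. This happens only finitely often.

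*Reaching a plateau.* On $F_a=\{g_a=1\}$ the risk equals $2c_a$. We show that every point descends to some such set. Let $a$ and $b$ have the two largest scores.

If $g_a>1$, move in the direction $w_b-w_a$. The concave function $g_a$ has negative slope in that direction, so $R_p=c_a(1+g_a)$ does not increase before $F_a$ is reached.

If $g_a\le1$, first lower all $h_l$ with $l\ne a,b$ to zero. By (7), the risk does not increase, and it becomes $2c_a+(c_b-c_a)h_b$. If $c_b\ge c_a$, lower $h_b$ to zero and reach $F_a$. Otherwise raise $h_b$ to one, exchange the roles of $a$ and $b$, and reach $F_b$.

*Moving between plateaus.* The set $F_a$ is the boundary of the convex polyhedron $\{g_a\ge1\}$. Such a boundary is path connected unless the polyhedron is a slab between two parallel hyperplanes, which (ii) excludes. Starting at $z_{ab}$ and lowering either $h_a$ or $h_b$ gives a path between $F_a$ and $F_b$ on which the risk runs monotonically from $2c_a$ to $2c_b$.

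Hence every point descends to the value $2c^*$, where $c^*=\min_jc_j$. It follows that $R_p^*=2c^*$.

Finally, let $a$ be the predicted class and $t=g_a$. Then $R_p\ge(1+t)c_a+[1-t]_+c^*\ge c_a+c^*$, which proves (3). □

### Proof of Theorem 3.2(b)

If $\ell(0)=0$, then $f=0$ minimizes every $R_p$, contradicting consistency. Thus $\ell(0)>0$, and convexity gives $\ell(-t)\to\infty$ as $t\to\infty$. The minimum

$$\kappa=\min_{t\ge0}\{\ell(-t)+2\ell(t)\}$$

is attained at some $\tau$, and $\kappa\ge2\ell(0)$ by convexity.

Suppose that $\kappa>2\ell(0)$. Choose $p$ so near the uniform vector that $(c_1+c_2)\ell(0)<c_3\kappa$, with $B(p)=\{3\}$. Consider the open set

$$D=\{f:\min(f_1,f_2)>\max_{j\ge3}f_j\}.$$

On its boundary the second and third largest scores coincide, so $R_p\ge c_3\kappa$. When $f_1=f_2$ and the other scores are far below, $R_p<c_3\kappa$. Thus a component of $\{R_p<c_3\kappa\}$ lies in $D$, where class 3 is never predicted. By consistency, it is a spurious valley.

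Therefore $\kappa=2\ell(0)$. This forces $\ell(\tau)=0$ and $\ell(-\tau)=2\ell(0)$, so $\tau>0$. By convexity, $\ell$ is affine on $[-\tau,\tau]$, and it vanishes beyond $\tau$. □

### Proof of Theorem 4.2

*Improving neighbors.* We first show that every $i\notin B(p)$ has a neighbor $j$ in $G_C$ with $c_j(p)<c_i(p)$. In particular, $G_C$ is connected.

The polytope $P_i=\{p':i\in B(p')\}$ has full dimension in the simplex. Describe it there by a minimal set of inequalities $c_j\ge c_i$. One of these fails at $p$. Let $p'$ lie in the relative interior of the corresponding facet. The hyperplane $c_i=c_j$ strictly separates $e_i$ from $e_j$, so $p'$ has positive entries.

If a third class $l$ belonged to $B(p')$, then $c_l-c_i$ would vanish on the facet and be a positive multiple of $c_j-c_i$. One of the columns $j,l$ of $C$ would then be a convex combination of the other and column $i$. This is impossible because only the diagonal entries vanish. Hence $B(p')=\{i,j\}$.

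*Upper bounds.* Theorem 4.1 gives dimension three. In the other cases, let $\Gamma$ be a straight-line drawing without crossings of the path in $\mathbb R$, or of the emulator in $\mathbb R^2$.

Define $\beta_y=C_{yi}$ at each vertex labeled $i$, and interpolate linearly along edges. These functions have a common Lipschitz constant $M>0$ on $\Gamma$. Put

$$L(z,y)=\min_{x\in\Gamma}\{\beta_y(x)+M\|z-x\|\}+M\operatorname{dist}(z,\Gamma).$$

This loss is coercive, equals $\beta_y$ on $\Gamma$, and does not increase as $z$ moves straight to a nearest point of $\Gamma$. From there we descend along an edge to a vertex, and then through improving neighbors to the value $c^*=\min_jc_j$. So the loss is valley-free and $R_p^*=c^*$.

Let $\phi(z)$ be the label of the nearer endpoint of an edge containing that nearest point. Then $R_p(z)-c^*\ge(c_{\phi(z)}-c^*)/2$, which gives consistency.

*Lower bounds.* Let a regular, consistent, valley-free surrogate have $d\le2$. We construct an emulator in four steps.

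*Step 1: sets of distributions.* Choose positive probability vectors $p^i$ with $B(p^i)=\{i\}$, and $p^e$ with $B(p^e)=e$ for each edge $e=\{i,j\}$. Let $Q_e=[p^i,p^e]\cup[p^e,p^j]$.

Let $Q_i$ be the convex hull of $p^i$ and all points $(p+p')/2$, where $p\in[p^i,p^e]$ and $p'\in[p^i,p^{e'}]$ for distinct edges $e,e'$ at $i$. These sets are compact and path connected. We have $B=\{i\}$ on $Q_i$ and $B\subset e$ on $Q_e$.

*Step 2: reduction to a compact set.* Put $\rho_p=R_p-R_p^*$. There is a compact set $X$ with the following property, for every $p$ in the above sets and every $0<\epsilon\le1$:

$(*)$ The set $X$ contains a minimizer of $R_p$, and each point of $X\cap\{\rho_p<\epsilon\}$ is joined to a minimizer by a path in $X\cap\{\rho_p<\epsilon\}$.

In the coercive case, take a ball containing all the sets $\{\rho_p\le1\}$.

In the piecewise linear case, refine the pieces into a finite complex of pointed polyhedra, and let $X$ consist of its vertices and bounded edges. On each cell, $R_p$ is affine and bounded below. If the cell meets $\{\rho_p<\epsilon\}$, the simplex method shows that its intersection with $X\cap\{\rho_p<\epsilon\}$ is path connected and contains a minimizer over the cell. Two cells meeting the same component of $\{\rho_p<\epsilon\}$ are linked by a chain of cells whose successive common faces meet that component. There are finitely many cells and no spurious valleys, so $(*)$ follows.

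For each of the sets $Q$, define

$$V(Q,\epsilon)=\{z\in X:\rho_p(z)<\epsilon\text{ for some }p\in Q\}.$$

Every point of $V(Q,\epsilon)$ is joined within $V(Q,\epsilon)$ to a minimizer for any prescribed $p'\in Q$. To see this, note that $\rho$ is uniformly continuous on $Q\times X$. Move from $p$ to $p'$ in sufficiently small steps and apply $(*)$ at each step.

*Step 3: separation.* Let $Z_i$ and $Z_e$ be the compact sets of minimizers in $X$ for distributions in $Q_i$ and $Q_e$. Consistency gives $\phi=i$ on $Z_i$ and $\phi\in e$ on $Z_e$. Thus two of these sets are disjoint whenever their indices share no class.

If $e\cap e'=\{i\}$, then $Z_e\cap Z_{e'}\subset Z_i$. Indeed, a common point has $\phi=i$. It is therefore optimal for some $p\in[p^i,p^e]$ and some $p'\in[p^i,p^{e'}]$, and hence for their midpoint.

As $\epsilon\downarrow0$, the closure of $V(Q,\epsilon)$ decreases to the corresponding set $Z$. Choose $\delta$ so small that the closures at level $\delta$ satisfy the same disjointness relations, and put $V_i=V(Q_i,\delta)$. Then choose $\epsilon\le\delta$ so small that the sets $V_e=V(Q_e,\epsilon)$ satisfy $\overline V_e\cap\overline V_{e'}\subset V_i$ whenever $e\cap e'=\{i\}$.

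Tile $\mathbb R^d$ by small closed regular hexagons or intervals. Call a tile an $i$-tile if it meets $V_i$, and an $e$-tile if it meets $V_e$. By compactness, a fine enough tiling has these properties:

- No tile is both an $i$-tile and a $j$-tile for $i\ne j$.
- If an $e$-tile is an $i$-tile, then $i\in e$.
- A tile belonging to two distinct edges is an $i$-tile for some $i$.

*Step 4: the emulator.* Label every $i$-tile by $i$. Split the remaining $e$-tiles into connected clusters, separately for each $e=\{i,j\}$. If a cluster touches an $i$-tile or a $j$-tile, give it the label of one such tile. Otherwise discard it.

Contract each maximal connected set of equally labeled tiles to a vertex. The resulting graph is finite and planar.

A contracted set labeled $i$ contains an $i$-tile. Let $e=\{i,j\}$ be an edge. By Step 2, a path runs from that tile within $V_i$ to a minimizer for $p^i$, and then within $V_e$ to a minimizer for $p^j$. The tiles it meets form a connected family of $i$-tiles, $j$-tiles and members of $e$-clusters. Each of these clusters touches an $i$-tile or a $j$-tile. So all the tiles met are labeled $i$ or $j$, and both labels occur.

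Our vertex therefore has a neighbor labeled $j$. Deleting edges whose labels are not adjacent in $G_C$ leaves a finite planar emulator.

If $d=1$, this emulator is a disjoint union of paths. Then $G_C$ has maximum degree at most two and a vertex of degree one. Being connected, it is a path. □

### Proof of Theorem 4.3

Fix $p^0$ with $R_{p^0}$ coercive, and put $r=r(p^0)$. Discard the outcomes outside the support of $p^0$. Define $R_x=\sum_yx_yL(\cdot,y)$ for all real vectors $x$. By homogeneity, second-order consistency applies to all positive $x$. Choose an open convex cone $\mathcal N$ of positive vectors containing $p^0$ on which $B(p)\subset B(p^0)$. The risks $R_p$ are coercive, locally uniformly on $\mathcal N$.

Let $\Pi$ be the convex hull of the columns indexed by $B(p^0)$. Choose faces $\Pi_0\subset\dots\subset\Pi_r=\Pi$ with $\dim\Pi_i=i$. Let $T_i$ be the space of vectors that are constant on $\Pi_i$ as linear functionals. Let $O_i$ consist of those $p\in\mathcal N$ whose minimum over $\Pi$ is attained exactly on $\Pi_i$. Then:

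- $T_{i+1}$ is a hyperplane in $T_i$;
- $O_i$ is nonempty, convex and open in $T_i$;
- $O_{i+1}\subset\overline O_i$.

Write $J_zx=\nabla R_x(z)$ and $H_x(z)=\nabla^2R_x(z)$, and set

$$\nu_i(p,z)=\operatorname{rank}(J_z|_{T_i})+\operatorname{rank}H_p(z).$$

We claim that every $p\in O_i$ has a global minimizer $z$ with $\nu_i(p,z)\le2d-i$. The case $i=r$ proves the theorem. The case $i=0$ is trivial, so assume the claim for some $i<r$.

*Step 1: generic points of $O_i$.* By definable choice, we may select such minimizers $z(p)$ definably. A definable map is $C^1$ on a dense open set (for both facts, see van den Dries, 1998). On this set, the function $\Phi(p)=R_p^*$ satisfies, for $x,x'\in T_i$,

$$D\Phi(p)x=R_x(z(p)),\qquad D^2\Phi(p)(x,x')=(J_{z(p)}x)^TDz(p)x'.\tag{8}$$

Pass to a dense open subset $O'$ on which $D^2\Phi$ has locally constant rank. Fix $p\in O'$ and put $z=z(p)$.

The set $N=\{p'\in O_i:R_{p'}(z)=\Phi(p')\}$ is the zero set of a nonnegative convex function, so it is convex. Within $O'$, it equals $\{p':D\Phi(p')=D\Phi(p)\}$. One inclusion follows by differentiating that function at a zero. The other follows from $\Phi(p')=D\Phi(p')p'$.

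By the constant rank theorem, $N$ is a manifold near $p$ with tangent space $\ker D^2\Phi(p)$. Being convex, it contains a neighborhood of $p$ in $p+\ker D^2\Phi(p)$. This is a convex case of a classical lemma of Hartman and Nirenberg (1959).

Now let $x\in T_i$ satisfy $J_zx=0$. By (8), $x\in\ker D^2\Phi(p)$, so $z$ minimizes $R_{p\pm tx}$ for small $t>0$. Hence $H_p(z)\pm tH_x(z)\succeq0$. A vector annihilated by the sum of two positive semidefinite matrices is annihilated by each. Therefore

$$x\in T_i,\ \ J_zx=0,\ \ H_p(z)v=0\quad\Longrightarrow\quad H_x(z)v=0.\tag{9}$$

*Step 2: passage to $O_{i+1}$.* Let $p\in O_{i+1}$, and take $p^n\in O'$ tending to $p$. Along a subsequence, $z^n=z(p^n)$ converges to a global minimizer $z$ of $R_p$. Ranks are lower semicontinuous, so for large $n$,

$$\nu_{i+1}(p,z)\le\nu_i(p,z)\le\nu_i(p^n,z^n)\le2d-i.$$

Suppose that equality holds throughout. Then neither rank drops in the limit. The kernels of $J_{z^n}|_{T_i}$ and $H_{p^n}(z^n)$ thus converge to those at $(p,z)$, and (9) holds at $(p,z)$.

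Moreover, $J_z$ has the same rank on $T_i$ as on $T_{i+1}$. So there is $x\in T_i\setminus T_{i+1}$ with $J_zx=0$. By (9), the symmetric matrix $H_x(z)$ vanishes on the kernel of $H_p(z)\succeq0$. For small $t>0$, it follows that

$$\nabla R_{p\pm tx}(z)=0,\qquad H_{p\pm tx}(z)\succeq0.$$

Second-order consistency gives $\phi(z)\in B(p+tx)\cap B(p-tx)$.

For small $t$, however, $p+tx$ and $p-tx$ expose the faces of $\Pi_{i+1}$ on which $x$ is smallest and largest. These faces are disjoint, since $x$ is not constant on $\Pi_{i+1}$. The two Bayes sets are then disjoint too. This contradiction gives $\nu_{i+1}(p,z)\le2d-i-1$ and completes the induction. □

### Proof of Theorem 4.4

For $z=(z_0,\dots,z_m)$, define

$$\sigma_0=z_0,\qquad\sigma_i=\sigma_{i-1}^2+z_i^2-2.$$

The polynomial $\sigma_m$ is coercive. If $|\sigma_i|<2$, then $|\sigma_{i-1}|<2$. Hence the unit vectors

$$u_i=(\sigma_{i-1},z_i)/\sqrt{2+\sigma_i},\qquad i=1,\dots,m,$$

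are defined on $\{|\sigma_m|<2\}$. The map $z\mapsto(\sigma_m,u_1,\dots,u_m)$ is a diffeomorphism of this set onto $(-2,2)\times(S^1)^m$. Its inverse is obtained by solving for $i=m,\dots,1$ in turn.

We claim that at every critical point of $\sigma_i$ we have $|\sigma_i|=2$, and that $\nabla^2(\sigma_i^2)=2\sigma_i\nabla^2\sigma_i$ has a negative eigenvalue there. This is vacuous for $i=0$. For $i\ge1$, a critical point has $z_i=0$ and $\sigma_{i-1}\nabla\sigma_{i-1}=0$.

If $\sigma_{i-1}=0$, then $\sigma_i=-2$, and the second derivative of $\sigma_i^2$ in $z_i$ is $-8$. Otherwise the point is critical for $\sigma_{i-1}$. By induction, $\sigma_i=2$, and the principal block $4\nabla^2(\sigma_{i-1}^2)$ has a negative eigenvalue. This proves the claim.

Let $\omega_1,\omega_2,\omega_3$ be equally spaced unit vectors in the plane. Let $\chi$ be a $C^2$ piecewise polynomial with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and to zero outside $(-1,1)$. Choose $\Lambda>m\max|\chi'|$, and put

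$$L(z,y)=m+\Lambda\sigma_m^2-\chi(\sigma_m)\sum_{i=1}^mu_i^T\omega_{y_i},$$

where the last term is zero for $|\sigma_m|\ge1$. This loss is nonnegative, coercive, semialgebraic and $C^2$. On $\{|\sigma_m|<2\}$, predict in position $i$ a letter $a$ maximizing $u_i^T\omega_a$. Elsewhere predict arbitrarily.

By the claim, there is no second-order stationary point with $|\sigma_m|>1$. For $0<|\sigma_m|\le1$, the derivative of $R_p$ in the coordinate $\sigma_m$ is nonzero, by the choice of $\Lambda$. On the torus $\sigma_m=0$,

$$R_p=m-\sum_iu_i^T\bar\omega_i,\qquad\bar\omega_i=E[\omega_{Y_i}].$$

At a second-order stationary point, each $u_i$ must maximize $u_i^T\bar\omega_i$ over the circle. All such points have the same risk. A global minimizer exists and is one of them, so all are global minimizers.

Finally, $\bar\omega_i^T\omega_a=\tfrac32P(Y_i=a)-\tfrac12$. At a minimizer, either $u_i$ is a positive multiple of $\bar\omega_i$, or $\bar\omega_i=0$ and the marginal is uniform. In both cases, every letter maximizing $u_i^T\omega_a$ is a marginal mode. The same then holds on a neighborhood of the minimizers, and coercivity gives consistency. □
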